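# A Short Proof of the Error Bound for LOCO

Claude

*Autonomous unpublished manuscript*

## Abstract

LOCO solves ridge regression with the features divided among $K$ workers, each of which sees the other blocks only through random projections. We give a short proof of the error bound stated by Heinze, McWilliams, Meinshausen and Krummenacher. One inequality compares the local fits and the exact ridge fit with a common reference, in which every block is projected. The argument covers penalized and constrained ridge regression and needs no condition on the noise or the sample size. The original theorem contains an unspecified constant. We give it explicitly in terms of $K$ and the shrinkage margin $c$, and show that for LOCO it cannot be independent of either. The dependence on $K$ disappears once each worker sends a polylogarithmic number of random features.

## 1 Introduction

When a regression problem has too many features for one machine, the columns of the design can be divided among several. The difficulty is that the coefficient of a feature depends on the features stored elsewhere. LOCO (Heinze et al., 2014) deals with this in one round of communication. Every worker publishes a random projection of its block, and then fits a ridge regression to its own columns and the projections it has received.

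The main theorem of that paper bounds the expected squared distance between the LOCO coefficients and the exact ridge coefficients by a multiple of the ridge risk. Its proof uses six lemmata and several supporting results. These include a risk inflation bound obtained from a bias–variance decomposition, a gradient computation, and a probabilistic lower bound on the regularization parameter. None of those three steps is needed.

We introduce one auxiliary problem, in which *all* blocks are projected. Restoring one block gives the problem of a worker, and restoring every block gives the exact problem. A single inequality bounds the effect of restoring any set of blocks by a sum over those blocks. Hence the LOCO solution and the ridge solution are close to the same vector. The risk enters only at the end, through the triangle inequality.

**Outline and Contribution.** We review earlier work in §2 and fix the setting and the algorithm in §3 and §4. In §5 we state the theorem, with the original inequality and failure probability and an explicit value of its constant $C$. If $C$ is read as a *universal* constant, the original statement is false, as two examples in §6 show. In §7 we state what remains open. The proof is in §SI.1, and the three standard probability inequalities it uses are in §SI.2.

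## 2 Related work

**Risk comparisons.** Lu et al. (2013) bound the increase in risk when ridge regression is run on randomly projected features. Heinze et al. (2014) apply this bound to each worker and convert it into a statement about coefficients. We never consider the risk of a projected estimator.

**Dual methods.** The closest argument to ours is that of Zhang et al. (2013). They recover the coefficients from the dual solution of a projected problem, by comparing two optimality conditions in the row space of the design. Lemma 3 below builds on this idea. Heinze et al. (2016) use it for DUAL-LOCO, which sums the projections instead of concatenating them. Their proof is the shortest related one we know. It gives relative error $\sqrt K\rho/(1-\rho)$ when all workers use the same penalty and every local embedding has distortion $\rho$.

Our comparison also allows unequal Lagrange multipliers, which occur in the constrained form of the theorem. Moreover, the common reference lets us work with a concatenated embedding of *constant* distortion. This matters because the distortion $\rho$ claimed for concatenation in Lemma 3 of Heinze et al. (2014) does not hold in general (§6).

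**Block projections.** Our treatment of the random projections follows Tropp (2011): first bound the row norms, then apply the matrix Chernoff inequality. Srinivasa et al. (2020) study block-diagonal Gaussian sketches, with guarantees that depend on the coherence of the blocks. Other block Hadamard constructions are analyzed by Balabanov et al. (2022) and by Martínez Aguilar and Grigori (2026).

## 3 Problem Setting and Notation

Let $X\in\mathbb R^{n\times p}$ have rank $r\ge1$ and let $Y\in\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The *ridge fit* on a design $Z$ is the solution of one of the problems

$$
\min_\gamma\ n^{-1}\|Y-Z\gamma\|^2+\lambda\|\gamma\|^2,
\qquad\qquad
\min_{\|\gamma\|^2\le t}\ n^{-1}\|Y-Z\gamma\|^2,
$$

where $\lambda\ge0$ and $t>0$. If there are several solutions, we take the one of least norm. We call these the *penalized* and *constrained* forms. Heinze et al. (2014) define the algorithm with the first and analyze it with the second. A common $\lambda$ for all workers is not equivalent to a common $t$, so we treat both. From now on one form and its parameter are used for every design.

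In either form, the fit $\gamma$ lies in the row space of $Z$ and satisfies

$$
n^{-1}Z^\top(Y-Z\gamma)=\mu\gamma \tag{1}
$$

for a multiplier $\mu\ge0$. In the penalized form $\mu=\lambda$. In the constrained form $\mu>0$ implies $\|\gamma\|^2=t$. Consequently the fits on any two designs satisfy

$$
(\mu-\mu')\left(\|\gamma\|^2-\|\gamma'\|^2\right)\ge0. \tag{2}
$$

**Feature blocks.** The features are partitioned uniformly at random into $K\ge2$ blocks of size $\tau=p/K$, a power of two. After reordering, $X=[X_1,\dots,X_K]$. For $x\in\mathbb R^p$, let $x_k$ be its $k$-th block. Let $\mathcal V$ and $\mathcal V_k$ be the row spaces of $X$ and $X_k$. Then $x\in\mathcal V$ implies $x_k\in\mathcal V_k$.

**Subsampled Randomized Hadamard Transform.** Block $k$ is projected to dimension $s=\tau_{subs}\le\tau$ by
$$\Pi_k=\sqrt{\tau/s}\;D_kHS_k .$$
Here $D_k$ is a diagonal matrix of independent uniform signs, $H$ is the orthogonal Walsh–Hadamard matrix, and $S_k$ selects $s$ columns uniformly without replacement. All these choices are independent.

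## 4 Algorithm

LOCO consists of three steps.

1. Worker $k$ sends $X_k\Pi_k$ to the other workers.
2. It computes the ridge fit on the design formed by $X_k$ and the matrices $X_j\Pi_j$, $j\ne k$.
3. It returns the coefficients of $X_k$. These form the $k$-th block of $\hat\beta^{\rm loco}$.

For $T\subseteq\{1,\dots,K\}$, let $\Theta_T$ be the block-diagonal matrix whose $k$-th block is $I_\tau$ if $k\in T$ and $\Pi_k$ otherwise. The designs $X\Theta_T$ include all those we need:

- $T=\{k\}$ gives the design of worker $k$.
- $T=\{1,\dots,K\}$ gives $X$, whose ridge fit we call $\hat\beta^{\rm rr}$.
- $T=\emptyset$ gives the reference design. We write $\Theta=\Theta_\emptyset$.

As in the original proof, the projected columns are used without further rescaling.

## 5 Analysis

Let $Y=X\beta^*+\varepsilon$ with $X$ fixed, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^\top X/n$. Let $P_J$ be the orthogonal projection onto the first $J$ principal directions.

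**Definition 1 (Risk).** The risk of the ridge fit is $R(X\hat\beta^{\rm rr})=n^{-1}\mathbb E_\varepsilon\|X\beta^*-X\hat\beta^{\rm rr}\|^2$.

**Assumption 1.** For some index $J$ and some $c\in(0,1/2)$,

- (A1) $\lambda_J>0$,
- (A2) $t\le(1-c)\|P_J\beta^*\|^2$.

In the penalized form, $t$ is the constraint corresponding to $\lambda$. We use this correspondence only through $\mathbb E_\varepsilon\|\hat\beta^{\rm rr}\|^2\le t$, and $\lambda$ may depend on $Y$. The original assumption has a third part, on the noise, which we do not need.

For $\delta\in(0,1)$ put
$$
\ell=\log(2r/\delta),\qquad h=\min\{r,\log(p/\delta)\},\qquad C_0=15000 .
$$
The value of $C_0$ has not been optimized.

**Theorem 1.** *Let Assumption 1 hold, let $C\ge C_0/c$, and let*
$$
\rho=C\sqrt{\frac{r\log(2r/\delta)}{(K-1)\tau_{subs}}}<1 .
$$
*Suppose that either (a) $C^2\ge C_0K$ or (b) $\tau_{subs}\ge C_0h\ell$. Then, in both forms of ridge regression and for every $n$,*
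$$
\mathbb E_\varepsilon\|\hat\beta^{\rm rr}-\hat\beta^{\rm loco}\|^2
\le\frac{5K}{c\lambda_J}\left(\frac1{(1-\rho)^2}-1\right)R(X\hat\beta^{\rm rr}) \tag{3}
$$
*with probability at least $1-K\big(\delta+(p-\tau)e^{-r}\big)$ over the partition and the projections.*

Alternative (a) only specifies the constant. It gives Theorem 1 of Heinze et al. (2014) with $n_0=1$ and $C=\max\{C_0/c,\sqrt{C_0K}\}$. The condition $\rho<1$ is implicit there, since that proof uses $1-\rho$ as a positive lower bound on eigenvalues.

For very large $K$, this choice of $C$ offsets the factor $K-1$ in $\rho$. Alternative (b) retains that factor in full, with $C=C_0/c$. It holds whenever $\tau_{subs}\ge C_0\log^2(2p/\delta)$, so it allows $\tau_{subs}$ to be much smaller than $r$.

## 6 Counterexamples to a Universal Constant

This section is not used in the proof. Fix any $C>0$. Each example gives a problem with $\rho<1$ and a number $\xi>K(\delta+(p-\tau)e^{-r})$ such that, for every $n>r$, inequality (3) fails with probability greater than $\xi$.

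We take $\varepsilon=0$, which the original noise assumption permits. Let $z_1,\dots,z_r\in\mathbb R^n$ be centered and orthogonal, with $\|z_j\|^2=n$. The columns of $X$ will be standardized.

**Scenario one: $C$ must depend on $c$, in both forms.** Take $K=2$, $\delta=1/20$, $\xi=1/6$, $\tau=r^3$ and $s=r^2+1$. For a large power of two $r$, the requirements on $\rho$ and $\xi$ hold, and so does (b).

Let $X$ contain $m=2r^2$ copies of each $z_j$. Let the $j$-th column of $V\in\mathbb R^{p\times r}$ be $m^{-1/2}$ times the indicator of the copies of $z_j$, so that $X^\top X/n=mVV^\top$. Put $\beta^*=Ve_1$, $J=r$ and $t=1-c$, with the corresponding $\lambda$. Then $\hat\beta^{\rm rr}=\sqrt{1-c}\,\beta^*$ and $R(X\hat\beta^{\rm rr})\le c^2\lambda_J$. The right side of (3) therefore tends to zero with $c$.

Except with probability at most $2r2^{-m}$, both blocks contain a copy of every $z_j$. In that case the row blocks $V_1,V_2$ of $V$ are injective. By (1), worker 1 returns $V_1(M+\kappa I)^{-1}e_1$ for some $\kappa\ge0$, where
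$$M=V_1^\top V_1+V_2^\top\Pi_2\Pi_2^\top V_2 .$$
Since $s$ is odd, no entry of $HS_2S_2^\top H$ vanishes. Thus $M_{12}$ is a nonzero bilinear form in two disjoint sets of signs of $D_2$. A nonzero linear form in independent signs is nonzero with probability at least $1/2$. Using this twice gives $M_{12}\ne0$ with conditional probability at least $1/4$. For large $r$, the two events together have probability greater than $\xi$.

On these events, $(M+\kappa I)^{-1}e_1$ never equals $e_1$, and it tends to $0$ as $\kappa\to\infty$. The output of worker 1 therefore stays a positive distance from $\beta^*_1=V_1e_1$, uniformly in $\kappa$. There are finitely many possible pairs $(V_1,M)$, and they do not depend on $c$ or $n$. Hence (3) fails for all small $c$.

**Scenario two: $C$ must depend on $K$, in the penalized form.** Take $c=1/4$, $\tau=2$, $s=1$, $K=p/2$, $\delta=p^{-4}$, $r=\lceil5\log p\rceil$ and $\xi=p^{-3}$. The requirements on $\rho$ and $\xi$ hold for large even $p$. For $0<a<1/2$ and $b=\sqrt{1-a^2}$, let the first six columns of $X$ be
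$$
z_1,\quad z_1,\quad bz_2+az_1,\quad bz_2-az_1,\quad bz_3+az_4,\quad bz_3-az_4 .
$$
The remaining columns are copies of $z_5,\dots,z_r$, each used at least once. Put $\beta^*=(1,1,a,-a,1,-1,0,\dots,0)^\top\in\mathcal V$, $J=r$ and $\lambda=\lambda_r=2a^2$.

Ridge regression shrinks the first four coordinates of $\beta^*$ and halves the next two. So (A2) holds with
$$t=\|\hat\beta^{\rm rr}\|^2\le\tfrac52+2a^2\le\tfrac34\|\beta^*\|^2 .$$
Comparing the objective at $\hat\beta^{\rm rr}$ and $\beta^*$ gives $R(X\hat\beta^{\rm rr})\le\lambda\|\beta^*\|^2\le5\lambda_J$. The right side of (3) thus stays bounded as $a\to0$.

With probability $1/(2(p-1)(p-3))>\xi$, both $\{1,2\}$ and $\{3,4\}$ are blocks and the first projects to zero. Columns 3 and 4 are then orthogonal to all the random features their worker receives. That worker returns $\frac{1+a^2}{2a}(1,-1)$, so the left side of (3) tends to infinity. Its embedding also reduces the squared norm of $(1,1,a,-a,0,\dots,0)^\top\in\mathcal V$ from $2+2a^2$ to $2a^2$, contradicting the concatenation lemma mentioned in §2.

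## 7 Discussion

The error bound for LOCO follows from two observations. The error is controlled by the norm of the ridge solution, deterministically once the projections are drawn. That norm is in turn controlled by the risk, because (A2) forces a bias.

One case is left open. For the constrained form, we have neither proved nor disproved that $C$ can be independent of $K$ when $\tau_{subs}<C_0h\ell$. In that range, with $C\ge C_0/c$, the right side of (3) exceeds the squared diameter of the constraint set (Remark 1).

---

# Supplementary Information

## SI.1 Proofs of main results

**Proof roadmap.** Lemma 2 bounds the distortion of the projections and is the only step that uses their randomness. Lemma 3 compares an arbitrary design $X\Theta_T$ with the reference design. The theorem follows by applying it to single blocks and to the set of all blocks.

Throughout, the hypotheses of Theorem 1 are in force. From $\rho<1$ we get $s\ge C^2r\ell/K$. Since $h\le r$, this shows that (a) implies (b). In both cases, therefore,
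$$
s\ge C_0^2\,r\ell/K\qquad\text{and}\qquad s\ge C_0h\ell. \tag{4}
$$
Put $q=r\ell/s$ and $\eta=100q+15\sqrt q$. We do not assume that $\eta$ is small.

**Lemma 2 (Distortion).** *With probability at least $1-K(\delta+(p-\tau)e^{-r})$,*
$$
\left|\|\Theta^\top x\|^2-\|x\|^2\right|\le\tfrac18\|x\|^2\qquad\text{for all }x\in\mathcal V, \tag{5}
$$
$$
\left|\|\Pi_k^\top x\|^2-\|x\|^2\right|\le\eta\|x\|^2\qquad\text{for all }k\text{ and }x\in\mathcal V_k. \tag{6}
$$

*Proof.* We may assume $K\delta<1$. Then $h\ge1$, so $h+2\le3h$. Let the columns of $V$ be a fixed orthonormal basis of $\mathcal V$, and let $V_k$ be its rows in block $k$. Let the columns of $U_k$ be an orthonormal basis of $\mathcal V_k$. There are at most $r$ of them.

*The partition.* The quantity $\|V_k\|_F^2$ is a sum of $\tau$ draws without replacement from $p$ numbers in $[0,1]$ with total $r$. By Lemma 4,
$$\mathbb E\exp\|V_k\|_F^2\le\big(1+(e-1)r/p\big)^\tau\le e^{2r/K}.$$
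By Markov's inequality, $\|V_k\|_F^2\le2r/K+3h$ except with probability $e^{-h-2}$.

*The signs.* Fix the partition, let $W$ be $U_k$ or $V_k$, and let $y^\top$ be a row of $\sqrt\tau HD_kW$. As a function of the signs, $\|y\|$ is convex and $1$-Lipschitz, and $\mathbb E\|y\|^2=\|W\|_F^2$. By Lemma 5, except with probability $e^{-h-2}$,
$$\|y\|^2\le\left(\|W\|_F+\sqrt{8(h+2)}\right)^2\le2\|W\|_F^2+48h .$$
We have excluded $K+2p\le3p$ events, of total probability at most $3pe^{-h-2}\le(\delta+pe^{-r})/2$. Outside them, $\|y\|^2\le B$, where $B=50r$ for $W=U_k$ and $B=4r/K+54h$ for $W=V_k$.

*The sampling.* Fix the signs too. The matrix $W^\top\Pi_k\Pi_k^\top W$ is the sum of $yy^\top/s$ over the sampled rows and has mean $W^\top W$. Lemma 6 thus applies to each $U_k^\top\Pi_k\Pi_k^\top U_k$ and to $\sum_kV_k^\top\Pi_k\Pi_k^\top V_k$. Each of these $K+1$ matrices is within $\alpha$ of the identity, except with probability $2re^{-2\ell}\le\delta/2$, provided that
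$$s\alpha^2\ge2\ell B(2+\alpha).$$
For the first $K$ matrices take $\alpha=\eta$. The condition becomes $\eta(\eta-100q)\ge200q$, which holds. For the last take $\alpha=1/8$. The condition becomes $s\ge1088\,r\ell/K+14688\,h\ell$, which follows from (4). This gives (6) and (5).

The total failure probability is at most $(K+2)\delta/2+pe^{-r}/2\le K(\delta+(p-\tau)e^{-r})$. ∎

From here on we assume (5) and (6) and fix $Y$. The ridge fit on $X\Theta_T$ lies in the row space of that design, so it equals $\Theta_T^\top v$ for some $v\in\mathcal V$. Note that $v_k$ is the fitted coefficient vector of $X_k$ for every $k\in T$.

The map $\Theta_T^\top$ is injective on $\mathcal V$: if $\Theta_T^\top x=0$, then $\Theta^\top x=0$, and (5) gives $x=0$. Hence $v$ is unique, and we may cancel $\Theta_T^\top$ in (1) to obtain
$$
n^{-1}X^\top\big(Y-X\Theta_T\Theta_T^\top v\big)=\mu v. \tag{7}
$$
We call $v$ the *representative* of $T$, and write $u$ for the representative of $\emptyset$.

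**Lemma 3 (Restoring blocks).** *Let $v$ be the representative of $T$. With $d=v-u$ and $F=\Theta\Theta^\top-\Theta_T\Theta_T^\top$,*
$$
\sum_{k\in T}\|d_k\|^2\le|u^\top Fu|+2|u^\top Fd| .
$$

*Proof.* Write $N=\Theta\Theta^\top$ and $N'=\Theta_T\Theta_T^\top$. The two fits have squared norms $\nu=u^\top Nu$ and $\nu'=v^\top N'v$. Let $\mu$ and $\mu'$ be their multipliers, and put $g=N'v-Nu$. Subtracting the two instances of (7) gives
$$\mu u-\mu'v=n^{-1}X^\top Xg .$$
The inner product of this vector with $g$ is nonnegative. Expanding it and then using (2), we get
$$
\mu\,u^\top N'v+\mu'\,u^\top Nv\ \ge\ \mu\nu+\mu'\nu'\ \ge\ \tfrac12(\mu+\mu')(\nu+\nu').
$$
If $\mu+\mu'>0$, it follows that
$$
\nu+\nu'\le2\max\{u^\top N'v,\ u^\top Nv\}. \tag{8}
$$
If $\mu=\mu'=0$, then $Xg=0$, so $g$ is orthogonal to $u$ and $v$. This means $u^\top N'v=\nu$ and $u^\top Nv=\nu'$, and (8) holds again. Therefore
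$$
\sum_{k\in T}\|d_k\|^2\le d^\top N'd=\nu+\nu'-2u^\top N'v-u^\top Fu\le2\max\{0,u^\top Fv\}-u^\top Fu .
$$
Substituting $v=u+d$ completes the proof. ∎

**Proof of Theorem 1.**

*The size of the reference.* Take $T=\{1,\dots,K\}$ in Lemma 3, so that $v=\hat\beta^{\rm rr}$ and $F=\Theta\Theta^\top-I$. By (5), the symmetric form $F$ has norm at most $1/8$ on $\mathcal V$. Thus $\|d\|^2\le\frac18\|u\|^2+\frac14\|u\|\|d\|$, which gives $\|d\|\le\|u\|/2$. Hence
$$\|u\|\le2\|\hat\beta^{\rm rr}\|. \tag{9}$$

*The distance to the reference.* Let $E_k$ be the compression of $\Pi_k\Pi_k^\top-I$ to $\mathcal V_k$. Each of its eigenvalues $\theta$ satisfies $\theta\ge-1$ and, by (6), $|\theta|\le\eta$. So $\theta^2\le\eta(2+\theta)$, and therefore
$$\|E_ku_k\|^2\le\eta\left(\|u_k\|^2+\|\Pi_k^\top u_k\|^2\right).$$
For any $T$ and $x\in\mathcal V$ we have $u^\top Fx=\sum_{k\in T}u_k^\top E_kx_k$. The right side of Lemma 3 is thus at most $\sum_{k\in T}\big(\eta\|u_k\|^2+2\|E_ku_k\|^2+\frac12\|d_k\|^2\big)$. Rearranging gives
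$$
\sum_{k\in T}\|v_k-u_k\|^2\le\eta\sum_{k\in T}\left(6\|u_k\|^2+4\|\Pi_k^\top u_k\|^2\right). \tag{10}
$$
With $T=\{1,\dots,K\}$, the left side of (10) is $\|\hat\beta^{\rm rr}-u\|^2$. Summed over the singletons $T=\{k\}$, it is $\|\hat\beta^{\rm loco}-u\|^2$. The right side is the same in both cases, and by (5) and (9) it is at most $\frac{21}2\eta\|u\|^2\le42\eta\|\hat\beta^{\rm rr}\|^2$. By the triangle inequality, for every $Y$,
$$
\|\hat\beta^{\rm rr}-\hat\beta^{\rm loco}\|^2\le168\,\eta\,\|\hat\beta^{\rm rr}\|^2. \tag{11}
$$

*The risk.* Write $R=R(X\hat\beta^{\rm rr})$. By Assumption 1 and the triangle inequality in $L^2$,
$$
\sqrt{R/\lambda_J}\ \ge\ \left(\mathbb E_\varepsilon\|P_J(\beta^*-\hat\beta^{\rm rr})\|^2\right)^{1/2}\ \ge\ \|P_J\beta^*\|-\sqrt t\ \ge\ \frac c2\sqrt t, \tag{12}
$$
where the last step uses $(1-c)^{-1/2}\ge1+c/2$.

Finally, $q=(K-1)\rho^2/C^2$ and $\rho<1$ give $\eta\le16K\rho/C\le16cK\rho/C_0$. Taking expectations in (11) and using (12),
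$$
\mathbb E_\varepsilon\|\hat\beta^{\rm rr}-\hat\beta^{\rm loco}\|^2\le168\,\eta t\le\frac{672\,\eta}{c^2\lambda_J}R\le\frac{10K\rho}{c\lambda_J}R .
$$
Since $2\rho\le(1-\rho)^{-2}-1$, this proves (3). ∎

**Remark 1 (Discussion of bound).** Inequality (11) holds for all responses and all regularization parameters simultaneously, and it contains no factor $K$. If (b) fails, then $q>1/C_0$. For any $C\ge C_0/c$ with $\rho<1$, inequality (12) then shows that the right side of (3) is at least $\frac52cK\rho\,t\ge\frac52C_0\sqrt q\,t>4t$. So (b) covers every case in which (3) improves on the squared diameter $4t$ of the constraint set.

## SI.2 Supporting results

**Lemma 4 (Hoeffding, 1963, Theorem 4; vector form in Gross and Nesme, 2010).** *Let $G$ and $G'$ be sums of the same number of uniform draws from a finite family of vectors, taken without and with replacement respectively. Then $\mathbb Ef(G)\le\mathbb Ef(G')$ for every convex function $f$.*

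**Lemma 5 (Ledoux, 1996; see Tropp, 2011, Proposition 2.1).** *Let $f$ be convex and $1$-Lipschitz, and let $\omega$ be a vector of independent uniform signs. Then for $\alpha\ge0$,*
$$\mathbb P\{f(\omega)\ge\mathbb Ef(\omega)+\alpha\}\le e^{-\alpha^2/8}.$$

**Lemma 6 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** *Let $G$ be a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $L$, with $\mathbb EG=I$. Then for $\alpha>0$,*
$$
\mathbb P\{\|G-I\|>\alpha\}\le2m\exp\left(-\frac{\alpha^2}{(2+\alpha)L}\right).
$$
*The same bound holds if the summands form independent groups, each drawn uniformly without replacement from a finite family.*

The last assertion follows as in Tropp (2011, Theorem 2.2). The Chernoff bound is derived from an upper bound on $\mathbb E\operatorname{tr}\exp(\theta G)$ for real $\theta$. The trace exponential is convex, so Lemma 4, applied to one group at a time, reduces that upper bound to the independent case.
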